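# Functional sufficient dimension reduction through local distance covariance: the regularity needed for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the central subspace of a regression with a functional predictor can be estimated consistently. Yang and Xu stated a consistency theorem for a distance covariance estimator, assuming that the true indices are independent of every linear functional uncorrelated with them. We remove this assumption and all moment assumptions. We require only that one of two conditional distributions given the true indices, that of the predictor or that of the response, be approximable by Lipschitz maps at a prescribed and arbitrarily slow rate. A new estimator, based on locally centered distance covariance, then converges almost surely without truncation. It covers all the models of Yang and Xu, and all Hölder links with an arbitrary predictor. We also prove a converse: a union of these regularity classes admits a consistent estimator if and only if its rates have a common bound tending to zero. In particular, no estimator is consistent for all continuous links, even if the predictor is arbitrarily close to Brownian motion.

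## 1. Introduction

Curves serve as predictors in many regression problems. In food spectrometry, for example, each sample yields an absorbance curve, and one asks which few weighted integrals of the curve carry the information about its composition. The weight functions are of interest in themselves, since they show which wavelengths matter. Functional sufficient dimension reduction (FSDR) expresses this through models such as

$$Y=g(\langle\eta_1,X\rangle,\ldots,\langle\eta_K,X\rangle,\epsilon),\tag{1}$$

where $X\in L_2([0,1])$, the link $g$ is unknown and $\epsilon$ is independent of $X$. The target is the smallest possible span of the $\eta_l$, called the functional central subspace $S_{y|x}$.

The first FSDR methods used inverse moments [1, 2]. They need a linear conditional mean, and functional sliced inverse regression is minimax optimal under additional coverage and spectral conditions [3]. Forward regression with smooth links gives polynomial prediction rates [4]. Yang and Xu [5], following Sheng and Yin [6], proposed to maximize distance covariance (DCOV, [7]) over the first $D_n$ principal components. Their Theorem 3.1 asserts convergence in probability as $n,D_n\to\infty$ under an independence condition on $X$, restated below as Condition 1. Li et al. [8] replaced DCOV by mutual information for categorical responses. Their Propositions 3.1 and 3.2 assert consistency and list no regularity hypothesis, but we shall see that one is needed. Recently, Zeng and Bura [9] proved consistency of an optimal transport method under regularity and correct-specification conditions. These works do not determine how little can be assumed.

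In this article we answer that question on a scale of regularity classes that exhausts all models. Theorem 3.1 gives almost sure consistency on each class. Every class contains all the models satisfying Condition 1, and no class imposes a moment, density, linearity, coverage or eigenvalue assumption. Theorems 3.2 and 3.3 show that no estimator can do better on this scale. Theorem 3.4 treats an unknown dimension. Our estimator differs from that of [5], and Section 4 gives one reason for the change.

Several ingredients come from earlier work.

- Kernel conditional covariances were used for dimension reduction in [10], and a conditional DCOV was introduced in [11].
- Products of residuals, whose bias is a product of two errors, are central to [12, 13].
- Boeken et al. [14] showed that equicontinuity of either conditional distribution makes conditional independence testable. Our use of countably many closed constraints is in the spirit of their work and of [15].
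- Our lower bound iterates a random-sign perturbation of the type used in [16]. It is related to the impossibility results for conditional independence testing in [13, 14, 17]. Here, however, a sufficient subspace of known dimension is guaranteed to exist and only has to be located.

Section 2 develops the criterion at the population level. Section 3 contains the estimator and the main theorems. Examples and concluding remarks follow in Sections 4 and 5, and the proofs are collected in the Appendix.

## 2. Methodology

### 2.1. Distance covariance

Let $\mathcal H=L_2([0,1])$. To avoid moment assumptions we use the bounded distance $1-\exp(-\|x-x'\|^2/2)$. Let $\Phi$ on $\mathcal H$ and $\Psi$ on $\mathbb R$ be the Gaussian feature maps into separable Hilbert spaces, so that

$$\langle\Phi(x),\Phi(x')\rangle=e^{-\|x-x'\|^2/2},\qquad \langle\Psi(y),\Psi(y')\rangle=e^{-|y-y'|^2/2}.$$

The corresponding DCOV is the Hilbert–Schmidt norm of $E[(\Phi(X)-E\Phi(X))\otimes(\Psi(Y)-E\Psi(Y))]$; see [18]. We use two known properties.

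(i) Both maps are 1-Lipschitz and take values of norm one.

(ii) A finite signed measure $\mu$ with $\int\Phi\,d\mu=0$ is zero, and likewise for $\Psi$.

Property (i) is immediate. A proof of (ii) is recalled in the Appendix.

### 2.2. Functional sufficient dimension reduction

For $\beta=(\beta_1,\ldots,\beta_k)\in\mathcal H^k$, write $\|\beta\|^2=\sum_l\|\beta_l\|^2$ and $\langle\beta,X\rangle=(\langle\beta_l,X\rangle)_{l\le k}$. We call $\beta$ and its span *sufficient* if $Y\perp\!\!\!\perp X\mid\langle\beta,X\rangle$. As in [5], we assume that the intersection $S_{y|x}$ of all these finite-dimensional subspaces is sufficient.

Let $\mathcal P_K$ be the set of laws of $(X,Y)$ for which this holds with $\dim S_{y|x}=K\ge1$. Let $\eta$ be an orthonormal basis of $S_{y|x}$ and put $Z=\langle\eta,X\rangle$. The distance between subspaces is $\Delta(S_1,S_2)=\|\Pi_{S_1}-\Pi_{S_2}\|_{\rm HS}$, where $\Pi_S$ is the orthogonal projection onto $S$. The assumption of [5] reads as follows.

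**Condition 1.** $E\|X\|^2<\infty$, and every vector $\langle\beta,X\rangle$ that is uncorrelated with $Z$ is independent of $Z$.

To weaken it, represent the two conditional distributions by

$$u(z)=E[\Phi(X)\mid Z=z],\qquad v(z)=E[\Psi(Y)\mid Z=z].$$

For $L=1,2,\ldots$, define

$$r_u(L)=\inf\big\{(E\|u(Z)-m(Z)\|^2)^{1/2}: m\text{ is }L\text{-Lipschitz}\big\},$$

and define $r_v(L)$ in the same way. These numbers are at most one and do not depend on the orthonormal basis. They always decrease to zero, because bounded Lipschitz maps are dense in $L_2$ of any probability measure on $\mathbb R^K$.

A *gauge* is a nonincreasing sequence $\omega(L)\to0$ with $\inf_L L\omega(L)>0$.

**Condition 2.** $r_u(L)\,r_v(L)=O(\omega(L))$.

The implied constant may depend on the law and need not be known. Let $\mathcal P_K(\omega)$ consist of the laws in $\mathcal P_K$ that satisfy Condition 2. Under model (1), write $d_g(z,z')=E\min\{1,|g(z,\epsilon)-g(z',\epsilon)|\}$.

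**Proposition 2.1.** *Let $P\in\mathcal P_K$.*

*(a) Under Condition 1, $r_u(L)=0$ for all large $L$. Hence $P\in\mathcal P_K(\omega)$ for every gauge.*

*(b) If (1) holds and $d_g(z,z')\le\varpi(|z-z'|)$ with $\varpi$ nondecreasing, then $r_v(L)\le2\varpi(c_K/L)$, where $c_K$ depends only on $K$.*

*(c) Suppose that (1) holds and, for some $C,\alpha,p>0$, that $E|Z|^p<\infty$ and $d_g(z,z')\le Ce^{CR}|z-z'|^\alpha$ whenever $|z|,|z'|\le R$. Then $r_v(L)=O((\log L)^{-p/2})$.*

*(d) The law $P$ belongs to $\mathcal P_K(\omega)$ for some gauge. Any countable union of such classes is contained in a single one.*

Thus the one gauge $\omega_0(L)=1/\log\log(L+2)$ covers arbitrary links under Condition 1, Hölder links with arbitrary predictors, and all the models in (c). We need not know which case applies.

### 2.3. Local DCOV as an FSDR method

We center each observation among those with a similar index value. For $\beta\in\mathcal H^k$ and an integer $L\ge1$, set

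$$h=L^{-2},\qquad\delta=h^{k+1},\qquad\kappa(z)=(1-|z|/h)_+.$$

For a law $Q$ of $(X,Y)$, define the residual

$$R_Q(x,y)=\frac{\int\kappa(\langle\beta,x-x'\rangle)\{\Phi(x)-\Phi(x')\}\,dQ(x',y')}{\delta+\int\kappa(\langle\beta,x-x'\rangle)\,dQ(x',y')}.\tag{2}$$

Define $R'_Q$ likewise, with $\Psi(y)-\Psi(y')$ in the braces. Both residuals have norm at most 2. The *local DCOV* is

$$\mathcal V_L(\beta;Q)=\Big\|\int R_Q\otimes R'_Q\,dQ\Big\|_{\rm HS}.\tag{3}$$

We write $\mathcal V_L(\beta)$ when $Q$ is the true law $P$.

**Proposition 2.2.** *(a) For every law and every $\beta$, the sequence $\mathcal V_L(\beta)$ converges as $L\to\infty$. Its limit is zero if and only if $\beta$ is sufficient.*

*(b) If $P\in\mathcal P_K$, then $\mathcal V_L(\eta)\le C_K\{r_u(L)r_v(L)+1/L\}$.*

This suggests minimizing

$$J(\beta)=\|\beta\|^2+F(\beta),\qquad F(\beta)=\sup_{L\ge1}\frac{\mathcal V_L(\beta)}{\omega(L)}.\tag{4}$$

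By (a), $J$ is infinite at every $\beta$ that is not sufficient. By (b), it is finite at $\eta$ under Condition 2. Regularity is therefore needed only at the true subspace. No scale constraint is required, since every sufficient $\beta\in\mathcal H^K$ is a basis of $S_{y|x}$.

## 3. Estimation

We observe i.i.d. pairs $(X_i,Y_i)$, $i\le n$, with completely observed curves and empirical law $\mathbb P_n$. The dimension $K$ is known until Subsection 3.3.

### 3.1. Estimation of $S_{y|x}$

Put $\mathcal V_{n,L}(\beta)=\mathcal V_L(\beta;\mathbb P_n)$. To compute it, let $a_{ij}=1-e^{-\|X_i-X_j\|^2/2}$ and $b_{ij}=1-e^{-|Y_i-Y_j|^2/2}$, and set

$$W_{ij}=\frac{\kappa(\langle\beta,X_i-X_j\rangle)}{n\delta+\sum_l\kappa(\langle\beta,X_i-X_l\rangle)},\qquad H=\operatorname{diag}(W\mathbf 1)-W.$$

Since $H\mathbf 1=0$, the Gram matrices of the residuals are $-HaH^T$ and $-HbH^T$. Hence

$$\mathcal V_{n,L}^2(\beta)=\frac1{n^2}\sum_{i,j}(HaH^T)_{ij}(HbH^T)_{ij}.$$

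This is the usual sample DCOV with $H$ in place of the centering matrix. For $n\ge2$, let $L_n=\lceil\log n\rceil$ and

$$J_n(\beta)=\|\beta\|^2+F_n(\beta),\qquad F_n(\beta)=\max_{L\le L_n}\frac{\mathcal V_{n,L}(\beta)}{\omega(L)}.\tag{5}$$

The function $F_n$ is continuous and depends only on the projection of $\beta$ onto the span of the differences $X_i-X_j$. So $J_n$ attains its minimum, and the search is finite-dimensional. Let $\widehat\beta_n$ be any measurable minimizer over $\mathcal H^K$ and let $\widehat S_n$ be its span.

**Theorem 3.1.** *Let $P\in\mathcal P_K(\omega)$. With probability one, $\dim\widehat S_n=K$ for all large $n$ and*

$$\Delta(\widehat S_n,S_{y|x})\longrightarrow0.$$

*If $E\|X\|^2<\infty$, the same holds after $\widehat S_n$ is projected onto the first $D_n$ empirical principal components, for every sequence $D_n\to\infty$.*

By Proposition 2.1(a), this applies under the hypotheses of [5] with any gauge, such as $\omega(L)=1/L$. The conclusion can also be put in the form used there. Let $\Sigma_X$ and $\widehat\Sigma_X$ be the population and sample covariance operators. Since $\widehat\Sigma_X\to\Sigma_X$, any $\widehat\Sigma_X$-orthonormal basis of the estimate converges in norm, up to rotation, to a $\Sigma_X$-orthonormal basis of $S_{y|x}$.

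The proof is unchanged if $Y$ takes values in a separable Hilbert space. Vector and functional responses are therefore included.

### 3.2. Necessity of the regularity condition

Every law has some gauge, so one might hope to dispense with the choice of $\omega$. This is impossible even for very regular predictors. An *estimator* here is any sequence of measurable, subspace-valued functions $\widetilde S_n$ of the sample. It is *consistent* at a law if $\Delta(\widetilde S_n,S_{y|x})\to0$ in probability.

For $0<\varepsilon\le1/4$, let $\mathcal B_{K,\varepsilon}$ consist of the laws in $\mathcal P_K$ with these two properties:

- The law of $X$ has a density bounded by $1+\varepsilon$ with respect to Wiener measure.
- $Y$ takes $2^K$ values, and the functions $z\mapsto P(Y=y\mid Z=z)$ are uniformly continuous and bounded away from zero.

Call such a law *Lipschitz* if these functions are Lipschitz.

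**Theorem 3.2.** *Let $\widetilde S_n$ be consistent at every Lipschitz law in $\mathcal B_{K,\varepsilon}$. Then there is a gauge $\omega^*$ with the following property. For each gauge with $\omega(L)\ge\omega^*(L)$ for infinitely many $L$, there are a law $P\in\mathcal B_{K,\varepsilon}\cap\mathcal P_K(\omega)$, a unit vector $e$ in its central subspace and a sequence $n_m\to\infty$ such that*

$$\|\Pi_{\widetilde S_{n_m}}e\|\stackrel{P}{\longrightarrow}0.$$

*In particular, no estimator is consistent at every law in $\mathcal B_{K,\varepsilon}$.*

The unfavorable law does not change with $n$. For $K=1$, it is a binary single-index model under which the estimated direction becomes orthogonal to the true one along a subsequence. The two theorems combine into a characterization.

**Theorem 3.3.** *Let $\Omega$ be any nonempty set of gauges and let $\mathcal M=\bigcup_{\omega\in\Omega}\mathcal P_K(\omega)$. The following are equivalent.*

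*(a) Some estimator is consistent at every law in $\mathcal M$.*

*(b) There is a gauge $\omega^*$ with $\omega=O(\omega^*)$ for every $\omega\in\Omega$.*

*(c) For some gauge in (5), $\widehat S_n$ converges almost surely to $S_{y|x}$ at every law in $\mathcal M$.*

### 3.3. Selection of the structural dimension

Let

$$\rho_k=\inf_{\beta\in\mathcal H^k}E\big\|\Psi(Y)-E[\Psi(Y)\mid\langle\beta,X\rangle]\big\|^2.$$

This sequence is nonincreasing and is constant for $k\ge K$. For each $k$, fix an enumeration $m_{k,1},m_{k,2},\ldots$ of the maps $x\mapsto w(\langle\beta,x\rangle)$. Here $\beta$ ranges over a countable dense subset of $\mathcal H^k$. The map $w$ ranges over a countable set that is dense, for locally uniform convergence, among continuous maps from $\mathbb R^k$ to the unit ball of the feature space of $\Psi$. Define

$$\widehat\rho_k=\min_{j\le n}\frac1n\sum_{i=1}^n\|\Psi(Y_i)-m_{k,j}(X_i)\|^2,$$

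$$\widehat K=\min\Big\{1\le k\le n:\big(\widehat\rho_k-\min_{l\le n}\widehat\rho_l\big)\min_{\beta\in\mathcal H^k}J_n(\beta)\le1\Big\}.$$

**Theorem 3.4.** *Let $P\in\mathcal P_K(\omega)$, and suppose that $K=1$ or $\rho_{K-1}>\rho_K$. Then, with probability one, $\widehat K=K$ for all large $n$. The supposition holds if Condition 1 is satisfied and $Z$ has a Lebesgue density.*

In these cases, which include Gaussian predictors, Theorem 3.1 holds without knowledge of $K$.

## 4. Examples

**Example 1.** The five simulation models of [5] have links of the forms

$$e^{z_1}+\epsilon,\qquad e^{z_1}+e^{|z_2|}+\epsilon,\qquad 5z_1+15z_2^2\epsilon,\qquad 50z_1z_2^2+\epsilon,$$

with normal errors. Each satisfies the bound on $d_g$ in Proposition 2.1(c). The Brownian predictor used there can thus be replaced by any predictor for which $S_{y|x}$ is the stated span and the indices have a moment of some positive order. The estimator with gauge $\omega_0$ remains strongly consistent.

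**Example 2.** The maximizer in [5] does not tolerate every sequence $D_n\to\infty$. Let $X$ be Brownian motion and $Y=U+\epsilon$, where $U=\langle\gamma,X\rangle$ and $\epsilon$ are standard normal. Condition 1 holds.

With $D_n=n-1$, the centered fitted indices range over all centered vectors of unit empirical variance. If ties are broken using only the responses, the maximizing vector $(\widehat U_i)$ is therefore a function of $Y_1,\ldots,Y_n$. Given the responses, the $U_i$ are independent normal variables of variance $1/2$. For either sign, $\sum_i(U_i\pm\widehat U_i)^2$ is thus stochastically at least $\chi^2_n/2$. Convergence of the estimated direction to $\gamma$, up to sign, would make the smaller of these sums $o_P(n)$, which is impossible.

## 5. Concluding remarks

The independence condition of [5] can be replaced by an arbitrarily weak quantitative regularity assumption on either conditional distribution. Continuity of the link alone is not enough. Among unions of the classes $\mathcal P_K(\omega)$, local DCOV succeeds wherever any method does.

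The characterization concerns these unions. A model restricted in another way may admit a consistent estimator without lying in one class. We claim neither a convergence rate nor an efficient algorithm for the nonconvex problem (5), and we have not studied its numerical performance. Sparsely observed curves are also outside the present results.

## 6. Appendix

We begin with three facts.

First we verify property (ii). If $\int\Phi\,d\mu=0$, taking the inner product with $\Phi(st)$ gives

$$\int\exp\{s\langle t,x\rangle-\|x\|^2/2\}\,d\mu(x)=0\qquad(s\in\mathbb R,\ t\in\mathcal H).$$

The integrand is bounded in $x$, locally uniformly in $s\in\mathbb C$. The integral is thus entire in $s$ and vanishes at $s=\mathrm i$. So $e^{-\|x\|^2/2}\mu(dx)$ has zero Fourier transform, and $\mu=0$. The proof for $\Psi$ is the same.

Second, applying (ii) to regular conditional distributions of $Y$ gives

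$$\beta\text{ is sufficient}\iff E[\Psi(Y)\mid X]=E[\Psi(Y)\mid\langle\beta,X\rangle]\ \text{ a.s.}\tag{6}$$

Third, if $P\in\mathcal P_K$ and $E\|X\|^2<\infty$, then $\Sigma_X$ is injective. Indeed, suppose $\langle t,X\rangle$ is a.s. constant. Then $(\eta_1+t,\eta_2,\ldots,\eta_K)$ is sufficient and so spans $S_{y|x}$, whence $t\in S_{y|x}$. The projections of the $\eta_l$ onto $t^\perp$ are also sufficient, whence $S_{y|x}\subseteq t^\perp$. Thus $t=0$.

*Proof of Proposition 2.1.* (a) Let $\Gamma:\mathbb R^K\to\mathcal H$ be the least squares coefficient of $X$ on $Z$, and put $X^\circ=X-\Gamma Z$. Every $\langle t,X^\circ\rangle$ is a continuous linear functional of $X$ that is uncorrelated with $Z$. By Condition 1, each finite collection of them is independent of $Z$, so $X^\circ$ is independent of $Z$. Hence $u(z)=E\Phi(\Gamma z+X^\circ)$, which is $\|\Gamma\|$-Lipschitz.

(b) The map $v(z)=E\Psi(g(z,\epsilon))$ satisfies $\|v(z)\|\le1$ and $\|v(z)-v(z')\|\le2d_g(z,z')$. Convolve it with a fixed smooth probability density rescaled to a ball of radius $t$. The result is $(c_K/t)$-Lipschitz and is uniformly within $2\varpi(t)$ of $v$. Take $t=c_K/L$.

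(c) Apply the same smoothing to the composition of $v$ with the metric projection onto $\{|z|\le R\}$. This gives

$$r_v(L)\le C'e^{CR}L^{-\alpha}+2P(|Z|>R)^{1/2}.$$

Take $R=\alpha\log L/(2C)$ and use Markov's inequality.

(d) For the first claim take $\omega(L)=r_u(L)r_v(L)+1/L$. For the second take $\omega=\sum_i2^{-i}\omega_i/\omega_i(1)$. ∎

*Proof of Proposition 2.2.* In this proof $Z=\langle\beta,X\rangle$ has law $\mu$, and $u,v$ are defined with respect to this $Z$. Write $\|\cdot\|_2$ for the $L_2(\mu)$ norm, and set

$$p(z)=E\kappa(z-Z),\qquad Tm(z)=\frac{E[\kappa(z-Z)m(Z)]}{p(z)},\qquad w=\frac p{\delta+p}.$$

Partition $\mathbb R^k$ into cubes of diameter $h/2$. On a cube $A$ we have $p\ge\mu(A)/2$. Hence $p>0$ $\mu$-a.e. and $\int_A p^{-1}d\mu\le2$.

A fixed ball meets $O(h^{-k})$ cubes, so the integral of $\delta/p$ over it is $O(h)$. It follows that $w(Z)\to1$ in probability.

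A ball of radius $h$ meets a number of cubes bounded in terms of $k$. So $\int\kappa(z-z')p(z)^{-1}d\mu(z)\le c^2$ for all $z'$, with $c=c(k)$. Jensen's inequality and Fubini's theorem give $\|Tm\|_2\le c\|m\|_2$. This is the classical covering argument for kernel regression [19]. Also $\|Tm-m\|_2\le h\operatorname{Lip}(m)$. Therefore, for every square integrable Lipschitz $m$,

$$\|Tu-u\|_2\le(1+c)\|u-m\|_2+h\operatorname{Lip}(m),\tag{7}$$

and likewise for $v$. By density, $Tu\to u$ and $Tv\to v$ in $L_2(\mu)$.

Formulas (2) and (3) can be written as

$$\mathcal V_L(\beta)=\big\|E\big[w(Z)^2\{\Phi(X)-Tu(Z)\}\otimes\{\Psi(Y)-Tv(Z)\}\big]\big\|_{\rm HS}.\tag{8}$$

All factors are bounded. Since $E[\Psi(Y)-v(Z)\mid Z]=0$, the limit of (8) is the norm of

$$M=E[\Phi(X)\otimes\{\Psi(Y)-v(Z)\}].$$

If $\beta$ is sufficient, then $M=0$. Conversely, suppose $M=0$. For each vector $t$, property (ii) shows that the signed measure $A\mapsto E[1_A(X)\langle t,\Psi(Y)-v(Z)\rangle]$ is zero. Thus $E[\Psi(Y)\mid X]=v(Z)$, and (6) proves (a).

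For $\beta=\eta$, condition on $Z$ in (8). Conditional independence and the Cauchy–Schwarz inequality give $\mathcal V_L(\eta)\le\|u-Tu\|_2\|v-Tv\|_2$. By (7) and $h=L^{-2}$, this is at most

$$\{(1+c)r_u(L)+1/L\}\{(1+c)r_v(L)+1/L\}.$$

Since $r_u,r_v\le1$, part (b) follows. ∎

*Proof of Theorem 3.1.* The first two steps hold for every law and every fixed $k$.

*Step 1: continuity at a fixed scale.* With probability one, for every $L$ and along every subsequence,

$$\beta_n\rightharpoonup\beta\text{ weakly in }\mathcal H^k\quad\Longrightarrow\quad\mathcal V_{n,L}(\beta_n)\to\mathcal V_L(\beta).\tag{9}$$

Indeed, empirical laws on a separable metric space converge weakly with probability one [20, Theorem 11.4.1]. Fix such an outcome. The almost sure representation theorem [20, Theorem 11.7.2] provides $(X_n^*,Y_n^*)\sim\mathbb P_n$ converging a.s. to $(X^*,Y^*)\sim P$ on an auxiliary space. Weakly convergent sequences are bounded, so $\langle\beta_n,X_n^*\rangle\to\langle\beta,X^*\rangle$ a.s.

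Evaluate the integrals in (2) using an independent copy of this sequence. Their integrands are bounded and the denominator is at least $\delta$. Dominated convergence shows that both residuals at $(X_n^*,Y_n^*)$ converge a.s. A second application, in (3), proves (9).

*Step 2: all scales at a fixed $\beta$.* For each fixed $\beta$,

$$\max_{L\le L_n}L\,|\mathcal V_{n,L}(\beta)-\mathcal V_L(\beta)|\to0\quad\text{a.s.}\tag{10}$$

To prove this, write $R_P=N/(\delta+p)$ and $R_{\mathbb P_n}=N_n/(\delta+p_n)$. Since $\|N\|\le2p$,

$$\|R_{\mathbb P_n}-R_P\|\le\delta^{-1}(\|N_n-N\|+2|p_n-p|).$$

Evaluate at $(X_i,Y_i)$ and condition on this observation. Each difference on the right is $1/n$ times the sum of one bounded term and $n-1$ independent, centered, bounded terms. Independent centered Hilbert-valued variables with $\|\xi_j\|\le b$ satisfy $E\|\sum_{j\le n}\xi_j\|^4\le3n^2b^4$, as one sees by expanding. So the residual error has fourth moment at most $C\delta^{-4}n^{-2}$. The same holds for $R'$. Moreover,

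$$|\mathcal V_{n,L}-\mathcal V_L|\le2\int\big(\|R_{\mathbb P_n}-R_P\|+\|R'_{\mathbb P_n}-R'_P\|\big)d\mathbb P_n+\Big\|\int R_P\otimes R'_P\,d(\mathbb P_n-P)\Big\|_{\rm HS}.$$

Minkowski's inequality now gives $E|\mathcal V_{n,L}-\mathcal V_L|^4\le CL^{8k+8}n^{-2}$. The maximum in (10) therefore has fourth moment at most $CL_n^{8k+13}n^{-2}$. This is summable in $n$, which proves (10).

*Step 3: convergence of the minimizers.* Let $J_*=\inf_{\mathcal H^K}J$, which is finite by Proposition 2.2(b) and Condition 2. Apply (10) to each member of a deterministic minimizing sequence for $J$. Since $1/\omega(L)=O(L)$, with probability one

$$\limsup_n\{\|\widehat\beta_n\|^2+F_n(\widehat\beta_n)\}\le J_*.\tag{11}$$

Fix an outcome satisfying (9) and (11). Then $\widehat\beta_n$ is bounded, so every subsequence has a further subsequence with a weak limit $\beta^*$. Along it, (9) gives $\liminf F_n(\widehat\beta_n)\ge\mathcal V_L(\beta^*)/\omega(L)$ for every $L$. Hence

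$$\liminf F_n(\widehat\beta_n)\ge F(\beta^*).\tag{12}$$

In particular $F(\beta^*)<\infty$. By Proposition 2.2(a), $\beta^*$ is sufficient, and so it is a basis of $S_{y|x}$. Also, (11) and (12) give

$$\limsup\|\widehat\beta_n\|^2\le J_*-F(\beta^*)\le\|\beta^*\|^2.$$

As in the standard analysis of Tikhonov regularization, this bound and weak convergence imply $\|\widehat\beta_n-\beta^*\|\to0$. The Gram matrix of $\beta^*$ is invertible, so the projections onto the spans converge. The initial subsequence was arbitrary, and the first assertion follows.

*Step 4: truncation.* Let $\widehat\Pi_D$ project onto the first $D$ empirical principal components, and let $\lambda_j$ be the eigenvalues of $\Sigma_X$. By the strong law, $\|\widehat\Sigma_X-\Sigma_X\|\to0$ a.s. Weyl's inequality gives

$$\|(I-\widehat\Pi_{D_n})\Sigma_X\|\le\lambda_{D_n+1}+2\|\widehat\Sigma_X-\Sigma_X\|\to0.$$

Since $\Sigma_X$ is injective, its range is dense. Hence $\widehat\Pi_{D_n}t\to t$ for all $t\in\mathcal H$. Along the subsequences of Step 3 we obtain $\widehat\Pi_{D_n}\widehat\beta_n\to\beta^*$, which completes the proof. ∎

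*Proof of Theorem 3.2.* We repeatedly tilt one direction towards a principal component of very small variance and wait until the estimator finds the tilted direction. We then imitate the tilted model by a model with the original direction.

*Step 1: a family of models.* Let $e_j$ be the Karhunen–Loève basis of Brownian motion and write $x_j=\langle e_j,x\rangle$. Under Wiener measure, the $x_j$ are independent centered normal variables with variances $\{\pi(j-1/2)\}^{-2}\le j^{-2}$.

Put $\tau_0=\frac12\log(1+\varepsilon)\le1/8$ and $c_j=cj^{-3/4}$. The box $\{x:|x_j|<c_j\text{ for all }j\}$ has probability at least $1-2\sum_j\exp(-c^2\sqrt j/2)$. Fix $c\ge2$ so large that this is at least $e^{-\tau_0}$. Let $\nu$ be Wiener measure conditioned on the box. Its coordinates remain independent. All functions of $x$ below are considered on this box.

Let $g_0=\frac12\tanh$. For pairs consisting of a positive $\nu$-density $f$ and a uniformly continuous function $g$ on $\mathbb R$, use the distance

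$$\max\{\|\log f-\log f'\|_\infty,\ \|g-g'\|_\infty\}.\tag{13}$$

We use only pairs within $\tau_0$ of $(1,g_0)$. They form a complete metric space.

Let $\zeta=e_1$, or $\zeta=e_1+me_j$ with $j>K$. Define the law $P(f,g,\zeta)$ by taking $X\sim f\,d\nu$ and $Y=\sum_{l=1}^K2^{l-1}B_l$. Here $B_1,\ldots,B_K\in\{-1,1\}$ are conditionally independent given $X$, with

$$E[B_1\mid X=x]=g(\langle\zeta,x\rangle),\qquad E[B_l\mid X=x]=g_0(x_l)\quad(2\le l\le K).$$

The response determines all the $B_l$.

We claim that the central subspace is $\operatorname{span}(\zeta,e_2,\ldots,e_K)$. This span is clearly sufficient. Let $\beta$ be any sufficient tuple. Then $g(\langle\zeta,x\rangle)=G(\langle\beta,x\rangle)$ $\nu$-a.e. for a Borel function $G$.

Suppose that $\zeta\notin\operatorname{span}(\beta)$. Then some finite linear combination $t$ of the $e_j$ satisfies $\langle\beta,t\rangle=0$ and $\langle\zeta,t\rangle=1$. Otherwise the functional $\zeta$ would be a linear combination of the $\beta_l$ on a dense subspace, and hence on $\mathcal H$. Choose $d$ with $t,\zeta\in\operatorname{span}(e_1,\ldots,e_d)$. By Fubini's theorem, we can fix the coordinates beyond $d$ so that the identity involving $G$ holds Lebesgue-a.e. on $U=\prod_{j\le d}(-c_j,c_j)$. For each real $s$, it follows that

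$$g(\langle\zeta,x\rangle+s)=g(\langle\zeta,x\rangle)$$

a.e. on the open set $U\cap(U-st)$, and hence everywhere on it by continuity. So $g$ is locally constant on $(-c_1,c_1)$. This contradicts $g(-1)<0<g(1)$. Thus $\zeta\in\operatorname{span}(\beta)$. The same argument applies to $e_l$ for $2\le l\le K$, since $g_0$ is strictly increasing. This proves the claim.

The density of $X$ with respect to Wiener measure is at most $e^{2\tau_0}=1+\varepsilon$, and $|g|\le5/8$. All these laws therefore belong to $\mathcal B_{K,\varepsilon}$, and they are Lipschitz when $g$ is Lipschitz.

*Step 2: one perturbation.* A *state* consists of a pair $(f,g)$, integers $d\ge K$ and $\Lambda\ge1$, and a radius $\tau>0$. We require that $f$ depend only on $x_1,\ldots,x_d$, that $g$ be $\Lambda$-Lipschitz, and that $(f,g)$ be within $\tau_0-\tau$ of $(1,g_0)$. The state of depth zero is $(1,g_0,K,1,\tau_0)$.

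Given a state of depth $m-1$ and an integer $q\ge7/\tau$, we construct a successor of depth $m$. Put $a=1/q$. Choose $j>d$ with $\Lambda mc_j\le a^2$. Let $Q=P(f,g,e_1+me_j)$, with central subspace $S_Q$. This law is Lipschitz, so for some $n\ge m$ the event

$$A=\{\Delta(\widetilde S_n,S_Q)\le1/m\}$$

satisfies $Q^n(A)\ge1-1/m$. Since $\|\Pi_{S_Q}e_1\|=(1+m^2)^{-1/2}$,

$$\|\Pi_{\widetilde S_n}e_1\|\le2/m\quad\text{on }A.\tag{14}$$

Define

$$\bar g(z)=\int g(z+mx_j)\,d\nu(x),\qquad\theta(x)=g(x_1+mx_j)-\bar g(x_1).$$

Then $\bar g$ is Lipschitz, $|\bar g-g|\le a^2$ and $|\theta|\le2a^2$. Moreover, $\theta$ integrates to zero in $x_j$ under $\nu$.

Let $\chi(t)=\cos(\pi t/2)1_{\{|t|<1\}}$. At each $t$, at most two of the numbers $\chi(t-l)$, $l\in\mathbb Z$, are nonzero, and their squares sum to one. For independent uniform signs $\sigma_l$ and an integer $N$, put

$$s_\sigma(z)=\sum_{l\in\mathbb Z}\sigma_l\chi(Nz-l).$$

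This function is Lipschitz and bounded by $\sqrt2$. It satisfies $E_\sigma s_\sigma(z)=0$ and $E_\sigma s_\sigma(z)^2=1$. Its values at points that are pairwise at least $2/N$ apart are independent. Set

$$f_\sigma(x)=f(x)\{1+s_\sigma(x_1)\theta(x)/a\},\qquad g_\sigma=\bar g+as_\sigma.$$

We have $|s_\sigma\theta/a|\le3a<1/2$. Integrating first in $x_j$ shows that $f_\sigma$ is a density. Also $|\log f_\sigma-\log f|\le6a$ and $|g_\sigma-g|\le2a$. Let $P_\sigma=P(f_\sigma,g_\sigma,e_1)$.

The conditional law of $B_2,\ldots,B_K$ is common to all our models. Omitting common factors, the density of $P_\sigma$ at $X=x$, $B_1=b$ is $f_\sigma(x)\{1+bg_\sigma(x_1)\}$. Its average is

$$E_\sigma\big[f_\sigma(x)\{1+bg_\sigma(x_1)\}\big]=f(x)\{1+b\bar g(x_1)+b\theta(x)\}=f(x)\{1+bg(x_1+mx_j)\}.$$

This is exactly the density of $Q$. By independence, $E_\sigma P_\sigma^n$ and $Q^n$ agree on the set of samples whose first coordinates are pairwise at least $2/N$ apart. The first coordinate has no atoms, so we can fix $N$ such that this set has $Q^n$-probability at least $1-1/m$. Some sign sequence then satisfies

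$$P_\sigma^n(A)\ge1-2/m.\tag{15}$$

Fix such a sequence. The successor is $(f_\sigma,g_\sigma,j,\Lambda',\tau')$, where $\Lambda'>\Lambda$ is an integer Lipschitz constant for $g_\sigma$ and

$$\tau'=\min\{a,\ 1/(nm)\}.$$

Since $6a+\tau'\le7a\le\tau$, it is a state. In the metric (13), its ball of radius $\tau'$ lies in the ball of radius $7a$ about $(f,g)$.

*Step 3: passage to the limit.* Fix one successor for every state reached and every admissible $q$. The resulting states are indexed by finite sequences of integers, so there are countably many.

Consider an infinite branch $q_1,q_2,\ldots$, and attach the subscript $m$ to the objects at depth $m$. The balls are nested and $\tau_m\to0$. Thus $(f_m,g_m)$ converges to a pair $(f_\infty,g_\infty)$, whose distance from $(f_m,g_m)$ is at most

$$7/q_{m+1}\le\tau_m.\tag{16}$$

Let $P_m=P(f_m,g_m,e_1)$ and $P=P(f_\infty,g_\infty,e_1)$. By Step 1, $P\in\mathcal B_{K,\varepsilon}$ and its central subspace is $\operatorname{span}(e_1,\ldots,e_K)$. Since $1\pm g_m\ge3/8$,

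$$dP/dP_m\ge e^{-\tau_m}(1-3\tau_m)\ge1-4\tau_m.$$

Using $n_m\tau_m\le1/m$ and (15), we obtain for $m>4$

$$P^{n_m}(A_m)\ge(1-4\tau_m)^{n_m}P_m^{n_m}(A_m)\ge(1-4/m)(1-2/m).$$

By (14), $\|\Pi_{\widetilde S_{n_m}}e_1\|\to0$ in $P$-probability. This holds for every branch.

*Step 4: the gauge.* Enumerate the states. Choose strictly increasing positive integers $\ell(q)$ such that $\ell(q)\ge\Lambda'+K$ for the $q$-successor of each of the first $q$ states for which $q$ is admissible. Define

$$\omega^*(L)=1/q\quad\text{for }\ell(q)\le L<\ell(q+1),$$

and $\omega^*(L)=1$ for $L<\ell(1)$. Since $\ell(q)\ge q$, this is a gauge.

Suppose $\omega(L)\ge\omega^*(L)$ for infinitely many $L$. By monotonicity, $\omega(\ell(q))\ge1/q$ for infinitely many $q$. At each state, choose such a $q$ that is admissible and is at least the position of that state in the enumeration. This produces a branch with

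$$1/q_{m+1}\le\omega(\Lambda_{m+1}+K)\quad\text{for all }m.\tag{17}$$

For a law $P(f,g,e_1)$, we have $v(z)=V(g(z_1),g_0(z_2),\ldots,g_0(z_K))$, where

$$V(t)=\sum_{b\in\{-1,1\}^K}\Psi\Big(\sum_l2^{l-1}b_l\Big)\prod_l\frac{1+b_lt_l}2.$$

Each partial derivative of $V$ has norm at most one on $[-1,1]^K$. So the map $v$ of $P_m$ is $(\Lambda_m+K)$-Lipschitz, and it is uniformly within $\|g_\infty-g_m\|_\infty$ of the map $v$ of $P$. For $\Lambda_m+K\le L<\Lambda_{m+1}+K$, relations (16) and (17) give, under $P$,

$$r_v(L)\le7/q_{m+1}\le7\omega(L).$$

These intervals cover all large $L$, so $P\in\mathcal P_K(\omega)$. Taking $\omega=\omega^*$ gives the last assertion of the theorem. ∎

*Proof of Theorem 3.3.* If (b) holds, then $\mathcal M\subseteq\mathcal P_K(\omega^*)$, and Theorem 3.1 gives (c). Clearly (c) implies (a).

Assume (a). Every Lipschitz law in $\mathcal B_{K,1/4}$ has $r_v(L)=0$ for large $L$, and so belongs to $\mathcal M$. Theorem 3.2 therefore applies to the estimator in (a) and provides a gauge $\omega^*$. That estimator fails at no law in $\mathcal M$. Hence each $\omega\in\Omega$ satisfies $\omega(L)<\omega^*(L)$ for all large $L$, which gives (b). ∎

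*Proof of Theorem 3.4.* By density and dominated convergence, $\inf_jE\|\Psi(Y)-m_{k,j}(X)\|^2=\rho_k$. The losses lie in $[0,4]$. Hoeffding's inequality, a union bound over $k,j\le n$ and the Borel–Cantelli lemma show that their empirical means approach their expectations uniformly, with probability one. Hence, for each fixed $k$,

$$\widehat\rho_k-\min_{l\le n}\widehat\rho_l\longrightarrow\rho_k-\rho_K\quad\text{a.s.}$$

For $k=K$ this limit is zero and $\min J_n$ is bounded by (11). The product defining $\widehat K$ therefore tends to zero.

For $k<K$ the limit is positive, and $\min_{\mathcal H^k}J_n\to\infty$. Otherwise a subsequence of minimizers with bounded $J_n$ would converge weakly. By the argument for (12), its limit would have finite $F$ and so be sufficient, contradicting $k<K$. The product thus tends to infinity, which proves the first assertion.

Now let $K\ge2$, let Condition 1 hold, and let $Z$ have density $p_Z$. The residual $X^\circ$ from the proof of Proposition 2.1 is independent of $Z$, and by sufficiency it is independent of $(Z,Y)$. Any $K-1$ indices are functions of $X^\circ$ and of the first $K-1$ coordinates of $OZ$, for some orthogonal matrix $O$. Hence $\rho_{K-1}\ge\inf_O\rho(O)$, where $\rho(O)$ is the least risk based on those coordinates. Explicitly,

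$$\rho(O)=1+\inf_m\int\big\{\|m(z)\|^2p_Z(O^Tz)-2\langle m(z),(p_Zv)(O^Tz)\rangle\big\}\,dz,$$

where $m$ ranges over measurable maps of norm at most one that depend only on $z_1,\ldots,z_{K-1}$.

Orthogonal transformations act continuously on $L_1$, so these integrals are continuous in $O$, uniformly in $m$. Thus $\rho(O)$ is continuous and attains its minimum on the orthogonal group. If that minimum were $\rho_K$, then (6) would give $K-1$ sufficient indices. Therefore $\rho_{K-1}>\rho_K$. ∎
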